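# Heavily censored losses: sharp detection limits for tail goodness-of-fit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how small a departure from a Pareto tail can be detected from the $k$ largest observations in a sample of right-censored losses. The censoring is independent, continuous and regularly varying, and $p$ is the limiting proportion of uncensored extremes. Under the alternatives, the local tail index stays in a prescribed first- or second-order envelope whose initial width is large compared with $k^{-1/2}$. We show that the resolution $k^{-1/2}$ is attainable in Kolmogorov–Smirnov distance if and only if $p>1/2$, and in Cramér–von Mises distance if and only if $p>1/3$. We find the minimax rate for every $p$, the exact detection threshold at $p=1/2$, and the exact limiting maximin power at $p=1/3$. The lower bounds apply to all tests. Truncated Extreme Kolmogorov–Smirnov and Cramér–von Mises tests attain them when the tail index, the censoring law and the envelope are known. As an application, we obtain minimax rates for estimating the tail distribution under a second-order condition.

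## 1 Introduction

Large insurance claims are often still open when they are analysed, so a Pareto model for the largest losses has to be checked on censored data. Censoring is not an obstacle to estimating the tail index: under bias conditions, the rate $\sqrt k$ is available for every positive proportion $p$ of uncensored extremes (Beirlant et al., 2007; Einmahl et al., 2008). One may hope that the same is true for checking the fit.

Bladt and Øhlenschlæger (2024) prove a functional central limit theorem, on bounded intervals, for the Extreme Kaplan–Meier (EKM) estimator of Bladt and Rodionov (2023). Their Corollary 1 states $\sqrt k$-limits for the Extreme Kolmogorov–Smirnov (KS) and Cramér–von Mises (CM) statistics on the whole half-line, without restricting $p$. This paper asks for which $p$ *any* procedure can measure the fit at that resolution, and what the best resolution is otherwise.

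We let the local tail index at $s$ units beyond the threshold, on a logarithmic scale, deviate from its limit by a relative amount of order at most $A_ne^{-\beta s}$. Here $\beta\ge0$ and $\kappa=kA_n^2\to\infty$. Let $r_n$ be the smallest detectable distance from the Pareto tail. When the censoring tail is exactly Pareto, we find the following orders for $kr_n^2$.

| Distance | Critical level $p_c$ | $p>p_c$ | $p=p_c$ | $p<p_c$ |
|---|---|---|---|---|
| KS | $1/2$ | $1$ | $\log\log\kappa$ | $\kappa^{(1-2p)/(1+2\beta p)}$ |
| CM | $1/3$ | $1$ | $\sqrt{\log\kappa}$ | $\kappa^{(1-3p)/(1+2\beta p)}$ |

Thus a second-order condition reduces the loss but never moves the critical levels. At those levels we also obtain the constants, for every continuous regularly varying censoring law. The matching tests use the tail index, the censoring law and the envelope. We do not study their data-driven calibration.

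The numbers $1/2$ and $1/3$ are familiar as limitations of particular statistics. The first arises in the whole-line theory of the Kaplan–Meier estimator (Gill, 1983; Csörgő, 1996; Chen and Lo, 1997), and the second in the CM statistic of Koziol and Green (1976). For censored extremes, tail processes are studied in Brahimi et al. (2018). Recent work reaches $p\le1/2$ through weights and truncation, which change the quantity being measured; see Necir et al. (2026) and arXiv:2612.32991. These results concern specific procedures. Lower bounds over second-order classes are known for uncensored data, for the tail index (Hall and Welsh, 1984; Drees, 2001) and for testing between such classes (Carpentier and Kim, 2014). We are not aware of earlier minimax bounds for tail goodness-of-fit under censoring.

Our proofs borrow several ideas. Least favourable priors for quadratic distances go back to Ermakov (1990) and Ingster (1993). Mixtures of spikes for the supremum distance are used by Lepski and Tsybakov (2000) and Dümbgen and Spokoiny (2001). Identifying a likelihood ratio by matching its second moment is the device behind small subgraph conditioning (Janson, 1995). Attaching a parametric tail to the Kaplan–Meier estimator is studied by Grama et al. (2014).

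Section 2 sets up the testing problem, and Section 3 collects bounds for the tail processes. Section 4 proves the detection limits. Section 5 applies them to the untruncated statistics, the composite Pareto hypothesis and estimation.

## 2 Setting

Let $\{X_i\}$ and $\{Y_i\}$ be independent i.i.d. sequences of positive variables with continuous distribution functions $F_X$ and $F_Y$. We observe $Z_i=\min\{X_i,Y_i\}$ and $\delta_i=I(X_i\le Y_i)$ for $i\le n$. The tail $1-F_Y$ is regularly varying with index $-1/\gamma_Y<0$. Fix $\gamma_X>0$ and put $p=\gamma_Y/(\gamma_X+\gamma_Y)$.

Let $k=k_n\to\infty$. We work conditionally on $Z_{n-k,n}=u_n$, for an arbitrary sequence $u_n\to\infty$. The $k$ larger observations then form an i.i.d. sample, and the others can serve only as randomisation. On the scale $V=\gamma_X^{-1}\log(Z/u_n)$, the loss and the censoring variable have survival functions
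$$S(s)=\frac{1-F_X(u_ne^{\gamma_Xs})}{1-F_X(u_n)},\qquad G(s)=\frac{1-F_Y(u_ne^{\gamma_Xs})}{1-F_Y(u_n)},\qquad s\ge0 .$$
The Pareto tail becomes $S^\circ(s)=e^{-s}$. Among these $k$ observations, let $N(s)=\#\{V_i\le s,\ \delta_i=1\}$ and $R(s)=\#\{V_i\ge s\}$. The EKM estimator becomes
$$\widehat S(s)=1-\mathbb F_{k,n}(e^{\gamma_Xs})=\prod_{t\le s}\Big(1-\frac{dN(t)}{R(t)}\Big).$$

**Condition 1.** The envelope is $\omega(s)=A_ne^{-\beta s}$, where $\beta\ge0$ is fixed, $0<A_n\le1/2$ and $\kappa=kA_n^2\to\infty$. The function $S$ belongs to
$$\mathcal S_n=\Big\{S=e^{-\int_0^\cdot\lambda}:\ |\lambda-1|\le\omega,\ \lambda(s)\to1\text{ as }s\to\infty\Big\}.$$

Condition 1 is assumed throughout. Every member of $\mathcal S_n$ is a regularly varying tail with tail index $\gamma_X$. The case $\beta=0$ is a von Mises condition, and $\beta>0$ is a second-order condition with parameter $-\beta$. If $\kappa$ were bounded, the whole class would lie within $O(k^{-1/2})$ of $S^\circ$.

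**Definition 1 (Distances).** For an interval $I$, omitted when $I=[0,\infty)$, let
$$\|f\|_{\mathrm{KS},I}=\sup_I|f|,\qquad \|f\|_{\mathrm{CM},I}=\Big(\int_If(s)^2e^{-s}\,ds\Big)^{1/2}.$$
We write $\|\cdot\|_I$ for either norm. Set $\theta=1$ for KS, $\theta=3/2$ for CM, and $p_c=1/(2\theta)$. Finally, let $d(S)=\|S-S^\circ\|$.

The two statistics of Bladt and Øhlenschlæger (2024) are $\sqrt k\|\widehat S-S^\circ\|_{\mathrm{KS}}$ and $k\|\widehat S-S^\circ\|^2_{\mathrm{CM}}$. Since $S$ is a monotone function of $x=e^{-s}$ with values in $[0,1]$, a gap of size $t$ at one point forces $\int_0^1(S-x)^2dx\ge t^3/3$. Hence
$$\|S-S^\circ\|_{\mathrm{KS}}\le2\,d(S)^{1/\theta}.\tag{1}$$

**Definition 2 (Maximin power).** Fix $\alpha\in(0,1)$ and write $\mathbb E_\circ$ for expectation under $S^\circ$. Define
$$\pi_n(\varepsilon)=\sup_{\psi:\ \mathbb E_\circ\psi\le\alpha}\ \inf_{S\in\mathcal S_n:\ d(S)\ge\varepsilon}\mathbb E_S\psi ,$$
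with $\inf\emptyset=1$. The tests $\psi$ may be randomised and may depend on $\gamma_X$, $F_Y$ and $\omega$.

**Definition 3 (Horizon and variance profile).** Let $m(s)=ke^{-s}G(s)$, the expected number at risk under $S^\circ$. The horizon $\tau$ solves $m(\tau)\omega(\tau)^2=1$. Define also
$$v(s)=\frac{e^{-2\theta s}}{m(s)},\qquad \bar v=\max_{[0,\tau]}v,\qquad \Gamma(s)=\int_0^s\frac{dt}{m(t)},\qquad D_n=\|\widehat S-S^\circ\|_{[0,\tau]}.$$
The *truncated test* rejects when $D_n$ exceeds its $(1-\alpha)$-quantile under $S^\circ$.

By the uniform convergence theorem for regularly varying functions, and since $G$ decreases,
$$m(s+h)/m(s)\to e^{-h/p},\qquad m(s+h)\le e^{-h}m(s),\tag{2}$$
where the limit is uniform in $s\ge0$ and bounded $h\ge0$. It follows that $\tau\to\infty$, that $\tau\le\log k$, and that
$$m(s)\ge m(s)\omega(s)^2\ge e^{\tau-s}\quad(s\le\tau),\qquad \int_0^\tau m^{-a}\le\frac1a\quad(a>0).\tag{3}$$
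Dominated convergence in $m(s)\Gamma(s)=\int_0^s m(s)/m(s-h)\,dh$ gives
$$\sup_{s\ge0}\big|m(s)\Gamma(s)-p(1-e^{-s/p})\big|\to0.\tag{4}$$

The three regimes come from the relation $v(s+h)/v(s)\to e^{(1/p-2\theta)h}$. If $p>p_c$, then $\int_0^\tau v\asymp\bar v\asymp v(0)=1/k$. If $p<p_c$, then $\int_0^\tau v\asymp\bar v\asymp v(\tau)\gg1/k$. If $p=p_c$, then
$$v\ge\bar v/2\text{ on a subinterval of }[0,\tau]\text{ whose length tends to infinity.}\tag{5}$$

Below, $n$ is large and $C$ denotes constants that depend on neither $n$ nor $S$.

## 3 Bounds for tail processes

We first linearise the EKM estimator; see Andersen et al. (1993) for the counting process calculus. For $S\in\mathcal S_n$, the process $M=N-\int_0^\cdot R\lambda$ is a martingale with predictable variation $\int_0^\cdot R\lambda$. Put
$$m_S=\mathbb E_SR=kSG,\qquad \Gamma_S(s)=\int_0^s\frac{\lambda}{m_S}=\int_0^s\frac{d(1/S)}{kG}\le\frac1{m_S(s)},$$
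and define
$$L=\int_0^\cdot\frac{dM}{m_S},\qquad U=\int_0^\cdot H\,dL,\qquad H=\frac{\widehat S_-}{S}\,\frac{m_S}{R}\,I(\widehat S_-\le2S,\ R\ge m_S/2).$$
Let $\Omega_t$ be the event that $|U|\le1/2$ and $|R/m_S-1|\le1/2$ on $[0,t]$.

**Lemma 1 (Linearisation of the EKM estimator).** *On $\Omega_t$ we have $\widehat S=S(1-U)$ on $[0,t]$. Moreover,*
$$\mathbb E\sup_{[0,t]}U^2+\mathbb E\sup_{[0,t]}(R/m_S-1)^2+\mathbb P(\Omega_t^c)\le\frac C{m_S(t)},\qquad \mathbb E(U(t)-L(t))^2\le\frac C{m_S(t)^2}.$$

*Proof.* Duhamel's equation states that $\widehat S/S=1-\int_0^\cdot(\widehat S_-/S)\,dM/R$ while $R>0$. On $\Omega_t$ this equals $1-U$ until $\widehat S/S$ reaches $2$. That cannot happen on $[0,t]$, since $\widehat S/S$ has no upward jumps and $1-U\le3/2$.

As $0\le H\le4$, we have $\mathbb EU(t)^2\le16\Gamma_S(t)$. Also, $R(s+)/m_S(s)$ is a martingale with mean one and variance at most $1/m_S(s)$. Doob's and Markov's inequalities give the first bound.

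On $\Omega_s$ we have $|H(s)-1|\le C(|U(s-)|+|R(s)/m_S(s)-1|)$. Off $\Omega_s$ we use $(H-1)^2\le9$ and $R/m_S\le2+2(R/m_S-1)^2$. Together these give $\mathbb E[(H-1)^2R/m_S]\le C/m_S$. Integration against $d\Gamma_S$ proves the second bound. ∎

Suppose that $S\asymp S^\circ$ on $[0,t]$. Summing over unit intervals and using (2), we obtain in either norm
$$\mathbb E\|SU\|^2_{[t',t]}\le C\Big(v(t)+\int_{t'}^tv\Big),\qquad 0\le t'\le t.\tag{6}$$

**Lemma 2 (Fluctuations under the null).** *Under $S^\circ$, for any $t=t_n\in[0,\tau]$,*
$$\|\widehat S-S^\circ\|^2_{[t,\tau]}=O_{\mathbb P}\Big(v(\tau)+\int_t^\tau v\Big).$$
*If $\beta=0$ and $A_n$ is constant, the same bound holds on $[t,\infty)$.*

*Proof.* Fix a large $B$ and let $t_B=\min\{\tau,m^{-1}(B)\}$. Then $\mathbb P(\Omega_{t_B}^c)\le C/B$. By (3), $\tau-t_B\le\log B$, so $v(t_B)=O(v(\tau))$. Up to $t_B$ we apply (6). If $t_B<\tau$, then on $\Omega_{t_B}$ both functions are at most $2e^{-t_B}$ beyond $t_B$. The squared norm on $[t_B,\infty)$ is then at most $4e^{-2\theta t_B}=4Bv(t_B)$. For the last assertion, $m(\tau)$ is constant, so $t_B<\tau$ for all large $B$. ∎

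The next lemma confines the distance of an alternative to an interval on which its risk sets are comparable to those of the null.

**Lemma 3 (Localisation of alternatives).** *For each $\eta\in(0,1)$ there are $c_\eta\in(0,1)$ and $C$ with the following property. If $S\in\mathcal S_n$, $\phi=S-S^\circ$ and $d=d(S)>0$, then $\omega(\zeta)e^{-\theta\zeta}=c_\eta d$ has a solution $\zeta>0$, and*
$$\|\phi\|_{[\zeta,\infty)}\le\eta d,\qquad \|\phi\|_{\mathrm{KS}}\le Ce^{-\zeta},\qquad C^{-1}\le S/S^\circ\le C\ \text{ on }[0,\zeta].$$
*Furthermore, $\tau-\zeta=(\beta+\theta)^{-1}\log\big(c_\eta d/\sqrt{v(\tau)}\big)$.*

*Proof.* We have $\phi'=-\lambda\phi-(\lambda-1)S^\circ$ and $\lambda\ge1/2$. Hence
$$|\phi(s)|\le e^{-(s-t)/2}|\phi(t)|+\omega(t)e^{-t},\qquad s\ge t.$$
Taking $t=0$ shows that $d\le\omega(0)$. Choose $b$ with $e^{-b/2}=\eta/2$, and let $c_\eta=(\eta/2)e^{-(\beta+\theta)(b+1)}$. Then $\zeta$ exists and $\zeta\ge b+1$. For either norm, some $t\in[\zeta-b-1,\zeta-b]$ satisfies $|\phi(t)|e^{-(\theta-1)t}\le d$. Therefore
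$$\|\phi\|_{[\zeta,\infty)}\le e^{-(\theta-1)t}\sup_{s\ge\zeta}|\phi(s)|\le e^{-b/2}d+\omega(t)e^{-\theta t}\le\eta d .$$

The second bound follows from (1) and $c_\eta d\le e^{-\theta\zeta}$. It gives $|S/S^\circ-1|\le1/2$ except within a fixed distance of $\zeta$. Since $\log(S/S^\circ)$ is $\tfrac12$-Lipschitz and vanishes at zero, the third bound follows. The last identity holds because $\sqrt{v(\tau)}=\omega(\tau)e^{-\theta\tau}$. ∎

For the lower bounds, call an absolutely continuous function $g$ *admissible* if $g(0)=0$, $|g|\le1/4$, $|g'|\le\omega/2$, and $g$ is constant beyond $\tau$. Put $S_g=S^\circ(1+g)$, and let $\mathcal L_g$ be the likelihood ratio of the sample under $S_g$ with respect to $S^\circ$.

**Lemma 4 (Likelihood ratios).** *If $g,\tilde g$ are admissible, then $S_g\in\mathcal S_n$. One observation has likelihood ratio $\ell_g=1+g(V)-\delta g'(V)\ge1/2$, and*
$$\mathbb E_\circ(\ell_g-1)(\ell_{\tilde g}-1)=\frac1k\int g'\tilde g'm,\qquad \mathbb E_\circ\mathcal L_g\mathcal L_{\tilde g}\le\exp\int g'\tilde g'm .$$

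*Proof.* The hazard of $S_g$ is $1-g'/(1+g)$, so $S_g\in\mathcal S_n$. The likelihood ratio is $S_g'/(S^\circ)'$ at an uncensored observation and $S_g/S^\circ$ at a censored one, which gives $\ell_g$. Thus $\ell_g-1=-\int g'\,dM_1$, where $M_1$ is the null martingale of that observation. The martingale isometry gives the covariance. Independence and $1+x\le e^x$ give the last bound. ∎

## 4 Minimax detection limits

### 4.1 Away from the critical levels

**Theorem 1 (Minimax separation rates).** *For either distance, suppose that $p\ne p_c$. Let $r_n=k^{-1/2}$ if $p>p_c$, and $r_n=\sqrt{v(\tau)}$ if $p<p_c$. Then*
$$\lim_{c\downarrow0}\limsup_{n\to\infty}\pi_n(cr_n)=\alpha,\qquad \lim_{c\to\infty}\liminf_{n\to\infty}\pi_n(cr_n)=1,$$
*and the truncated test attains the second limit.*

*Proof.* Let $t=2$ if $p>p_c$, and $t=\tau$ otherwise. For $\epsilon\le1/2$, let $g'=\epsilon\,m(t)^{-1/2}$ on $[t-1,t]$ and $g'=0$ elsewhere. By (3), $g$ is admissible. We have $d(S_g)\asymp\epsilon\sqrt{v(t)}\asymp\epsilon r_n$, while $\mathbb E_\circ\mathcal L_g^2\le e^{C\epsilon^2}$. Every level-$\alpha$ test therefore has power at most $\alpha+(e^{C\epsilon^2}-1)^{1/2}$ at $S_g$. This proves the first limit.

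By Lemma 2, the critical value of $D_n$ is $O(r_n)$. If $d(S)\ge cr_n$, apply Lemma 3 with $\eta=1/2$. As $c\to\infty$, we have $\tau-\zeta\to\infty$ and hence $\mathbb P(\Omega_\zeta)\to1$, uniformly in $S$ and large $n$. On $\Omega_\zeta$,
$$D_n\ge d(S)/2-\|SU\|_{[0,\zeta]},$$
and the last norm has second moment at most $Cr_n^2$ by (6). ∎

By (2), $\tau\sim p\log\kappa/(1+2\beta p)$. For $p<p_c$ this gives
$$kr_n^2=\kappa^{(1-2\theta p)/(1+2\beta p)+o(1)}.\tag{7}$$
The $o(1)$ term vanishes when the censoring tail is exactly Pareto.

### 4.2 The Kolmogorov–Smirnov distance at $p=1/2$

At a critical level, many locations in the tail are about equally noisy. For the KS distance, the difficulty is that the departure may sit at any one of them.

**Theorem 2 (Exact detection threshold).** *Consider the KS distance with $p=1/2$, and let $r_n>0$ solve*
$$\int_0^\tau\exp\{-r_n^2/v(s)\}\,ds=1.$$
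*Then $kr_n^2\to\infty$, and*
$$\pi_n(cr_n)\to\alpha\quad(0<c<1),\qquad \pi_n(cr_n)\to1\quad(c>1).$$
*The truncated test attains the second limit, and $D_n/r_n\to1$ in probability under $S^\circ$.*

For an exactly Pareto censoring tail, $v\equiv1/k$ and so $r_n\sim\sqrt{(\log\log\kappa)/k}$.

*Proof.* Put $y=r_n^2/v$ and $y_*=r_n^2/\bar v$. By (5), $y_*\to\infty$, so $kr_n^2\to\infty$. Also $r_n^2\le\bar v\log\tau=k^{-1+o(1)}$.

The function $r_ne^s/\omega(s)$ increases, and its square equals $y/(m\omega^2)$. Let $\tau'$ be the first point of $[0,\tau]$ at which it is at least $1/y_*$. By (3), on $[\tau',\tau]$ we have $y(s)\ge\max\{y_*,y_*^{-2}e^{\tau-s}\}$. Hence
$$\int_{\tau'}^\tau e^{-y}\le\int_{\tau'}^\tau\frac1y\le\frac{1+3\log y_*}{y_*}\to0.\tag{8}$$
Since $y_*e^{-y_*}\to0$, it follows that $\tau'>y_*$ and $\int_{y_*}^{\tau'}e^{-y}\to1$. Moreover, $m(\tau')\ge y_*^3\to\infty$. Fix $\eta\in(0,1/2)$.

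*Step 1: the null.* By Lemma 2 and (8), the interval $[\tau',\tau]$ contributes $o_{\mathbb P}(r_n)$ to $D_n$. Let $\widetilde U$ be $U$ with its integrand restricted to the predictable set $\{H^2R\le(1+\eta)m\}$. By Lemma 1, with probability tending to one, $\widehat S-S^\circ=-e^{-s}\widetilde U$ on $[0,\tau']$.

We use Bernstein's inequality (van de Geer, 1995). A martingale starting at zero, with jumps bounded by $j$ and predictable variation bounded by $w$, ever exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2w+2jx)\}$. For $\widetilde U$ on $[0,t]$, relation (4) allows
$$j=\frac4{m(t)},\qquad 2w=\frac{1+\eta+o(1)}{m(t)}.$$
Choose $h$ with $e^{2h}=(1+2\eta)/(1+\eta)$. Take $x=(1+2\eta)r_ne^{t-h}$, which is uniformly $o(1)$ for $t\le\tau'$. Then $e^{-s}|\widetilde U(s)|$ exceeds $(1+2\eta)r_n$ somewhere on $[(t-h)^+,t]$ with probability at most $2e^{-(1+2\eta-o(1))y(t)}$.

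Partition $[0,\tau']$ into intervals with lengths in $[h/2,h]$. On each of them, $y$ varies by a factor $1+o(1)$. The probabilities thus sum to at most
$$\frac4h\int_0^\tau e^{-(1+\eta)y}\le\frac4h\,e^{-\eta y_*}\to0.$$
As $\eta$ is arbitrary, $D_n\le(1+o_{\mathbb P}(1))r_n$.

*Step 2: the alternatives.* Let $d(S)\ge r_n/2$. By Lemma 3, the supremum of $|S-S^\circ|$ is attained at some $s_0\le\zeta$, and $\tau-\zeta\to\infty$. Lemma 1 gives $\widehat S(s_0)-S(s_0)=O_{\mathbb P}(\sqrt{\bar v})$. Hence $D_n\ge d(S)-o_{\mathbb P}(r_n)$, uniformly in $S$. Together with Step 1, this settles the case $c>1$.

*Step 3: the lower bound.* Fix $b$ with $e^{-2b}<\eta$. Cut $[y_*,\tau']$ into intervals of length $b$, the last possibly shorter, and choose a minimiser of $y$ in each. Keeping either the odd or the even intervals, we obtain points $t_j$, at least $b$ apart, with $\sum_je^{-y(t_j)}\ge1/(3b)$. Let $w_j$ be probability weights proportional to $e^{-y(t_j)}$, so that $w_j\le3be^{-y(t_j)}$.

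Let $g_j'$ be proportional to $1/m$ on $I_j=(t_j-b,t_j]$ and zero elsewhere, with $g_j(t_j)=(1-\eta)r_ne^{t_j}$. Then $d(S_{g_j})\ge(1-\eta)r_n$. By (2), $\int_{I_j}1/m\sim(1-e^{-2b})/(2m(t_j))$. Therefore
$$|g_j|+|g_j'|\le Cr_ne^{t_j}\le\frac{C\omega(t_j)}{y_*},\qquad \int(g_j')^2m=\frac{g_j(t_j)^2}{\int_{I_j}1/m}\le2(1-\eta)y(t_j).$$
In particular, the $g_j$ are admissible and $\ell_{g_j}\to1$ uniformly. With $q=1+\eta$, a Taylor expansion and Lemma 4 give
$$\mathbb E_\circ\mathcal L_{g_j}^q\le\exp\{\eta(1-\eta^2+o(1))\,y(t_j)\}.$$

Each $\mathcal L_{g_j}$ is a product over the observations of the factors $1-\int_{I_j}g_j'\,dM_i$. It is thus determined at time $t_j$ and has conditional mean one given the history at time $t_j-b$. So the $\mathcal L_{g_j}-1$ are martingale differences. For martingale differences $\xi_j$ and $q\in[1,2]$, von Bahr and Esseen (1965) show that $\mathbb E|\sum\xi_j|^q\le2\sum\mathbb E|\xi_j|^q$. Consequently,
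$$\mathbb E_\circ\Big|\sum_jw_j\mathcal L_{g_j}-1\Big|^q\le4\sum_jw_j^q\,\mathbb E_\circ\mathcal L_{g_j}^q\le C\sum_jw_je^{-(\eta^3-o(1))y(t_j)}\to0 .$$
The total variation distance between the mixture and the null tends to zero, which settles the case $c<1$. By Step 2, $D_n\ge(1-2\eta)r_n$ with probability tending to one under the mixture, and hence also under the null. ∎

### 4.3 The Cramér–von Mises distance at $p=1/3$

For the CM distance, the hardest departures are spread over many locations at once. In this subsection $p=1/3$, $\theta=3/2$, and
$$\mu_n=\int_0^\tau\Gamma(s)e^{-3s}\,ds,\qquad \sigma_n^2=\frac4{27}\int_0^\tau v(s)^2\,ds,\qquad W_n=\frac{D_n^2-\mu_n}{\sigma_n}.$$
By (5) and (4),
$$\bar v=o(\sigma_n),\qquad \frac43\int_0^\tau\Gamma(s)^2e^{-6s}\,ds\sim\sigma_n^2.\tag{9}$$
Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Lemma 5 (Limit behaviour of the CM statistic).** *Under $S^\circ$, $W_n$ is asymptotically standard normal. If $S_n\in\mathcal S_n$ and $d(S_n)^2/\sigma_n\to a\in(0,\infty]$, then*
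$$\liminf_{n\to\infty}\mathbb P_{S_n}(W_n>x)\ge\Phi(a-x)\qquad\text{for every }x.$$

*Proof.* Write $S$ for the true survival function, and let $\phi=S-S^\circ$, $d=d(S)$ and $e_n=\sigma_n+d^2$. Under the alternatives, fix $\eta$ and take $\zeta$ from Lemma 3. Under the null, choose $\zeta>0$ with $\tau-\zeta\to\infty$ so slowly that $\omega(\zeta)^2e^{-3\zeta}\le\sigma_n$. In both cases $\tau-\zeta\to\infty$, $m_S\asymp m$ on $[0,\zeta]$, and $\mathbb P(\Omega_\zeta)\to1$. By (3),
$$\int_\zeta^\tau v\le\omega(\zeta)^2e^{-3\zeta}e^{-(\tau-\zeta)}=o(e_n).\tag{10}$$
The function $\varrho(s)=\|\phi\|_{\mathrm{KS}}\,e^s+m(s)^{-1/2}$ is bounded on $[0,\zeta]$. Since $e^s=(mv)^{-1/3}$, relations (1) and (3) give
$$\int_0^\zeta\varrho v\le C\big(d^{2/3}\bar v^{2/3}+\bar v\big)=o(e_n).\tag{11}$$

*Step 1: reduction to $L$.* On $\Omega_\zeta$ we have $\widehat S-S^\circ=\phi-SU$ on $[0,\zeta]$. As $U$ is a martingale, Lemma 1 and (2) give
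$$|\mathbb EU(s)U(t)|\le Ce^{-|t-s|/2}\{m(s)m(t)\}^{-1/2}.$$
The cross term $\int_0^\zeta\phi SUe^{-s}ds$ therefore has second moment at most $C\int_0^\zeta\phi^2e^{-s}v\le C\bar vd^2=o(e_n^2)$.

Next, $SU-e^{-s}L=\phi L+S(U-L)$ has second moment at most $C\varrho^2e^{-2s}/m$. The Cauchy–Schwarz inequality and (11) now yield
$$\|\widehat S-S^\circ\|^2_{[0,\zeta]}=\|\phi\|^2_{[0,\zeta]}+\int_0^\zeta L^2e^{-3s}\,ds+o_{\mathbb P}(e_n).\tag{12}$$

*Step 2: centring.* On $[0,\zeta]$ we have $|1/S-1/S^\circ|\le C\|\phi\|_{\mathrm{KS}}e^{2s}$. Integration by parts in $\Gamma_S-\Gamma=\int_0^\cdot d(1/S-1/S^\circ)/(kG)$ gives $|\Gamma_S-\Gamma|\le C\varrho/m$. By (10) and (11),
$$\int_0^\zeta\Gamma_Se^{-3s}\,ds=\mu_n+o(e_n).$$
Since $d(L^2)=2L_-\,dL+dN/m_S^2$, another integration by parts gives
$$\int_0^\zeta(L^2-\Gamma_S)e^{-3s}ds=J+\frac13\int_0^\zeta e^{-3s}\Big(\frac{dN}{m_S^2}-d\Gamma_S\Big)-\frac{e^{-3\zeta}}3(L^2-\Gamma_S)(\zeta),$$
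where $J=\frac23\int_0^\zeta e^{-3s}L_-\,dL$. The middle term is a centred i.i.d. sum with variance at most $C\int_0^\zeta v^2/m\le C\bar v^2$. The last term is $O_{\mathbb P}(\bar v)$. Thus the integral in (12) equals $\mu_n+J+o_{\mathbb P}(e_n)$.

*Step 3: the martingale term.* By Lemma 1, the predictable variation of $J$ is $(1+o_{\mathbb P}(1))Q$, where
$$Q=\frac49\int_0^\zeta e^{-6s}L^2\,d\Gamma_S,\qquad \mathbb EQ=\frac43\int_0^\zeta\Gamma_S^2e^{-6s}\,ds+O(\bar v^2)\le C\sigma_n^2 .$$
Lenglart's inequality gives $J=O_{\mathbb P}(\sigma_n)$. Since $\|\phi\|^2_{[0,\zeta]}\ge(1-\eta^2)d^2$, this proves the case $a=\infty$.

In the remaining cases $e_n\asymp\sigma_n$, and (9)–(11) give $\mathbb EQ\sim\sigma_n^2$. Now $L(s)$ is a sum of centred i.i.d. terms bounded by $1/m_S(s)$, whose fourth moments add up to at most $m_S(s)^{-3}$. Hence $\mathbb EL(s)^4\le Cm(s)^{-2}$ and
$$\operatorname{Cov}(L(s)^2,L(t)^2)\le C\{m(s)m(t)\}^{-3/2}+Cm(s\wedge t)^{-2}.$$
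It follows that
$$\operatorname{Var}Q\le C\iint_{[0,\zeta]^2}v(s)^2v(t)^2\Big[\{m(s)m(t)\}^{-1/2}+e^{-|t-s|}\Big]ds\,dt\le C\bar v^2\sigma_n^2 .$$
So the predictable variation of $J/\sigma_n$ tends to one in probability.

On $\Omega_\zeta$, the compensator of the sum of fourth powers of the jumps of $J$ is at most $C\int_0^\zeta e^{-12s}L^4m^{-3}ds$. This has mean at most $C\int_0^\zeta v^4/m=o(\sigma_n^4)$. Convergence of the predictable variation and this Lyapunov condition are sufficient for Rebolledo's martingale central limit theorem (Andersen et al., 1993, Section II.5). Thus $J/\sigma_n$ is asymptotically standard normal.

Under the null, $[\zeta,\tau]$ contributes $o_{\mathbb P}(\sigma_n)$ to $D_n^2$, by Lemma 2 and (10). Under the alternatives, we discard that interval and obtain $W_n\ge(1-\eta^2)a+J/\sigma_n+o_{\mathbb P}(1)$. Letting $\eta\downarrow0$ completes the proof. ∎

We can now show that no test has larger limiting maximin power.

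**Theorem 3 (Exact maximin power).** *Consider the CM distance with $p=1/3$, and let $r_n=\sqrt{\sigma_n}$. Then $kr_n^2\to\infty$ and, for every $c>0$,*
$$\pi_n(cr_n)\to\Phi(c^2-z_\alpha).$$
*The truncated test attains this limit.*

For an exactly Pareto censoring tail, $kr_n^2=\frac29\sqrt{(\log\kappa)/(1+2\beta/3)}$.

*Proof.* The divergence follows from (9). Lemma 5, applied along subsequences, shows that the truncated test has at least the stated power. It remains to bound the power of an arbitrary test. Fix $a>c^2$.

*Step 1: a prior.* Consider the covariance kernel on $[0,\tau]^2$ given by
$$K(s,t)=e^{-3s/2}\,\Gamma(s\wedge t)\,e^{-3t/2}\le\bar v\,e^{-|t-s|/2}.$$
Its eigenvalues satisfy $0\le\nu_i\le4\bar v$. By (9),
$$2\sum_i\nu_i^2=2\iint K^2=\frac43\int_0^\tau\Gamma^2e^{-6s}\,ds+O(\bar v^2)\sim\sigma_n^2.$$
Let $\mathbb W$ be a Brownian motion and $h_n=2a/\sigma_n$. Define a random function $g$, with $g(0)=0$ and constant beyond $\tau$, by
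$$g'(s)=\frac{\sqrt{h_n}}{m(s)}\int_s^\tau e^{-3t/2}\,d\mathbb W(t),\qquad s\le\tau .$$
Then $e^{-3s/2}g(s)=\sqrt{h_n}\int_0^\tau K(s,t)\,d\mathbb W(t)$. If $\tilde g$ is an independent copy, expansion in the eigenfunctions of $K$ gives
$$\|S_g-S^\circ\|^2_{[0,\tau]}=h_n\sum_i\nu_i^2\xi_i^2,\qquad \int g'\tilde g'm=h_n\sum_i\nu_i\xi_i\tilde\xi_i,$$
with independent standard normal $\xi_i,\tilde\xi_i$. Since $\max_i\nu_i=o(\sigma_n)$, the first expression is $(a+o_{\mathbb P}(1))\sigma_n$.

By Doob's inequality, (2) and (3), the supremum of $|g'|/\omega$ over $[(\tau-j-1)^+,\tau-j]$ has mean at most $C\sqrt{h_n\bar v}\,e^{-j/2}$. Summing over $j$ shows that $\sup|g'|/\omega$ and $\sup|g|$ tend to zero in probability. We may therefore condition the prior on an event of probability tending to one, on which $g$ is admissible and $d(S_g)^2\ge(a-o(1))\sigma_n$.

Let $\overline{\mathcal L}$ be the likelihood ratio of the resulting mixture. Lemma 4 gives
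$$\mathbb E_\circ\overline{\mathcal L}^2\le(1+o(1))\prod_i(1-h_n^2\nu_i^2)^{-1/2}\to e^{a^2}.\tag{13}$$

*Step 2: identification of the likelihood ratio.* Let $\xi$ be standard normal, and put $f(x)=e^{ax-a^2/2}$ and $f_B=\min\{f,B\}$. The function $f_B$ is bounded, continuous and nondecreasing, so Lemma 5 implies
$$\mathbb E_\circ f_B(W_n)^2\to\mathbb Ef_B(\xi)^2,\qquad \liminf_n\mathbb E_\circ\overline{\mathcal L}f_B(W_n)\ge\mathbb Ef_B(\xi+a)=\mathbb Ef(\xi)f_B(\xi).$$
As $\mathbb Ef(\xi)^2=e^{a^2}$, these relations and (13) give
$$\limsup_n\mathbb E_\circ\big(\overline{\mathcal L}-f_B(W_n)\big)^2\le\mathbb E\big(f(\xi)-f_B(\xi)\big)^2.$$
The right-hand side vanishes as $B\to\infty$. Hence every level-$\alpha$ test $\psi$ satisfies
$$\mathbb E_\circ\overline{\mathcal L}\psi\le\alpha f(z_\alpha)+\mathbb E_\circ\big(\overline{\mathcal L}-f(z_\alpha)\big)^+\to\alpha f(z_\alpha)+\mathbb E\big(f(\xi)-f(z_\alpha)\big)^+=\Phi(a-z_\alpha).$$
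The prior is supported on $\{S\in\mathcal S_n:d(S)\ge cr_n\}$, so letting $a\downarrow c^2$ proves the theorem. ∎

## 5 Applications

From now on, $r_n$ is the rate in whichever of Theorems 1–3 applies.

### 5.1 The untruncated statistics

The first consequence identifies the restriction on $p$ that Corollary 1 of Bladt and Øhlenschlæger (2024) requires. It also shows that their statistics, with suitable critical values, are optimal at every censoring level when the envelope is constant.

**Corollary 1 (Statistics on the whole half-line).** *Under $S^\circ$, $\sqrt k\|\widehat S-S^\circ\|$ is bounded in probability if $p>p_c$, and tends to infinity in probability if $p\le p_c$. If $p>p_c$, or if $\beta=0$ and $A_n$ is constant, the test based on $\|\widehat S-S^\circ\|$ attains the same limits as the truncated test in Theorems 1–3.*

*Proof.* The null law does not involve the envelope, so for the first assertion we may take $\beta=0$ and $A_n=1/2$. Lemma 2 covers $p>p_c$. Theorem 2 and Lemma 5 cover $p=p_c$, since in the CM case $\mu_n\sim\frac13\int_0^\tau v\gg\sigma_n\gg1/k$.

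For $p<p_c$, note that $\widehat S$ is constant beyond $T=\max_iV_i$. Whenever $S\in\mathcal S_n$ and $S\asymp S^\circ$, the slope of $S$ on $[T,T+1]$ forces $\|\widehat S-S\|\ge e^{-\theta T}/C$. Since $\mathbb P(T>t)\le m_S(t)$, relation (2) gives
$$\mathbb P_S\big(k\|\widehat S-S\|^2\ge k^{1-2\theta p-\eta}\big)\to1\qquad\text{for every }\eta>0.\tag{14}$$

For the second assertion, removing the truncation can only increase the statistic. If $p>p_c$, its null quantile is still $O(k^{-1/2})$. If the envelope is constant, Lemma 2 shows that under the null its square grows by only $O_{\mathbb P}(v(\tau))$. ∎

### 5.2 The composite Pareto hypothesis

In practice the tail index is fitted, and power is wanted only against tails that are far from every Pareto law. Let $d_a(S)$ be the distance from $S$ to $e^{-as}$, with weight $ae^{-as}$ in the CM case, and let $\underline d=\inf_{a>0}d_a$.

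**Corollary 2 (Distance to the Pareto family).** *Theorems 1–3 remain true if $d$ is replaced by $\underline d$ in Definition 2. In particular, their lower bounds apply to every level-$\alpha$ test of the composite Pareto hypothesis.*

*Proof.* Since $\underline d\le d$, only the lower bounds need attention. Fix $b\ge1$, and consider alternatives with $d=d(S)\to0$ and $\|S-S^\circ\|_{[0,b]}=o(d)$.

If $d_a\le d$, then $a\to1$ by (1), and comparison on $[0,1]$ gives $|a-1|\le Cd_a+o(d)$. In the CM case, the ratio of the two weights therefore tends to one on $[0,3\log(1/d)]$, while $S-S^\circ$ has norm $o(d)$ beyond that interval. As $|e^{-as}-e^{-s}|\le C|a-1|e^{-s/2}$, the triangle inequality beyond $b$ gives $(1+o(1))d_a\ge(1-o(1))d-Ce^{-b/2}d_a$ in both cases. Hence
$$\liminf\underline d/d\ge(1+Ce^{-b/2})^{-1},$$
with an absolute constant $C$.

The alternatives in Theorem 1 satisfy the assumption with $b=1$, which suffices there. Those in Theorem 2 satisfy it for every $b$, since $t_j\ge y_*\to\infty$. In Theorem 3, take $b_n=\sigma_n/\bar v$, which tends to infinity and is at most $\tau$. The prior mean of $\|S_g-S^\circ\|^2_{[0,b_n]}$ is at most $2h_nb_n\bar v^2=o(\sigma_n)$. The assumption for every $b$ can thus be included in the conditioning event. In both critical cases we get $\underline d\sim d$. ∎

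### 5.3 Estimation of the tail distribution

Finally, we determine how far the EKM estimator itself can be improved. Beyond the horizon, replace it by a Pareto tail fitted as in Beirlant et al. (2007):
$$\widetilde S(s)=\widehat S(s\wedge\tau)\,e^{-\hat a(s-\tau)^+},\qquad \hat a=\frac{N(\infty)-N(\tau)}{\int_\tau^\infty R(s)\,ds},$$
with $0/0=1$. Let $\tilde r_n=r_n$, except that $\tilde r_n=(\int_0^\tau v)^{1/2}$ for the CM distance at $p=1/3$.

**Theorem 4 (Minimax estimation rates).** *For either distance and every $p\in(0,1)$, there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{S^*}\ \sup_{S\in\mathcal S_n}\mathbb P_S(\|S^*-S\|\ge c\tilde r_n)\ge1/4,$$
*where the infimum is over all estimators. If $\beta>0$ and $A_n\to0$, then $\|\widetilde S-S\|=O_{\mathbb P}(\tilde r_n)$ uniformly over $\mathcal S_n$.*

*Proof.* Suppose that $\sup_S\mathbb P_S(\|S^*-S\|\ge cr_n)<1/4$ along a subsequence. Rejecting when $\|S^*-S^\circ\|\ge cr_n$ then has level $1/4$ and power at least $3/4$ at distance $2cr_n$. For small $c$, this contradicts Theorems 1–3.

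For the CM distance at $p=1/3$ we use Assouad's argument. Let $\chi_j$ be the tent function on $[j-1,j]$ with slopes $\pm1$, and put
$$g=\epsilon\sum_{1\le j\le\tau}\xi_j\,m(j)^{-1/2}\chi_j,$$
with independent fair bits $\xi_j\in\{0,1\}$. For $\epsilon\le1/2$ these functions are admissible. By Lemma 4 and $\ell_g\ge1/2$, changing one bit gives a $\chi^2$-divergence of at most $C\epsilon^2/k$ per observation. For small fixed $\epsilon$, any guess of $\xi_j$ is therefore wrong with probability at least $0.45$.

Changing $\xi_j$ alters $S_g$ only on $[j-1,j]$, by a squared distance $w_j\asymp v(j)$. Guess each bit by the candidate nearer to $S^*$ on that interval. Each wrong guess contributes at least $w_j/4$ to $\|S^*-S_g\|^2$. The $w$-weighted fraction of wrong guesses has mean at least $0.45$, so it exceeds $0.1$ with probability at least $1/3$. As $\sum_jw_j\asymp\tilde r_n^2$, the lower bound follows.

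Now let $\beta>0$ and $A_n\to0$. Then $S/S^\circ\to1$ and $\lambda\to1$ uniformly over $\mathcal S_n$, and $m(\tau)\to\infty$. By (6), $\|\widehat S-S\|^2_{[0,\tau]}=O_{\mathbb P}(\int_0^\tau v)$, which suffices except for the KS distance at $p=1/2$. In that case, Step 1 of the proof of Theorem 2 applies to $\widehat S-S$, with (6) in place of Lemma 2, because $m_S\sim m$ and $\Gamma_S\sim\Gamma$ uniformly.

Beyond $\tau$, write
$$\hat a-1=\frac{M(\infty)-M(\tau)+\int_\tau^\infty(\lambda-1)R}{\int_\tau^\infty R}.$$
The martingale increment has variance at most $m_S(\tau)$. The denominator is at least $R(\tau+1)$, which is of order $m(\tau)=\omega(\tau)^{-2}$ in probability. Hence $\hat a-1=O_{\mathbb P}(\omega(\tau))$. The same bound holds for $\widehat S(\tau)/S(\tau)-1$ by Lemma 1, and for $\sup_{x\ge0}|S(\tau+x)/S(\tau)-e^{-x}|$ by Condition 1. Thus
$$\|\widetilde S-S\|_{[\tau,\infty)}=O_{\mathbb P}\big(\omega(\tau)e^{-\theta\tau}\big)=O_{\mathbb P}\big(\sqrt{v(\tau)}\big)=O_{\mathbb P}(\tilde r_n).\qquad∎$$

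When $p\le p_c$, no estimator is therefore uniformly $\sqrt k$-consistent over $\mathcal S_n$. When $p<p_c$, $\beta>0$ and $A_n\to0$, comparison of (7) with (14) shows that the EKM estimator misses the minimax rate by a power of $k$. For the CM distance at $p=1/3$, testing is strictly easier than estimation: with exactly Pareto censoring, $kr_n^2\asymp\sqrt{\log\kappa}$ whereas $k\tilde r_n^2\asymp\log\kappa$.

## 6 Conclusion

Over the classes of Condition 1, the levels $p=1/2$ and $p=1/3$ limit every method of tail goodness-of-fit testing in the KS and CM distances, respectively. Below them, the best resolution is worse than $k^{-1/2}$ by a power of $kA_n^2$. At these levels, the truncated Extreme KS and CM tests are asymptotically optimal, including constants. It remains open whether the same constants can be attained when the tail index, the censoring law and the envelope must all be estimated.
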